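# Which Minimal Graph? Convergence of Generalized Belief Propagation on Graphical Representations of a Kikuchi Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pakzad and Anantharam showed that a Kikuchi problem has many *minimal graphs*, all with the same number of edges and loops, and that generalized belief propagation (GBP) has the same fixed points on each. We ask whether the choice among them affects convergence, and show that it can decide it. Parallel GBP can be unstable for every damping factor on a minimal graph that is a tree, although every loop-free problem has a minimal graph, found by depth-first search, on which GBP terminates with the exact marginals. For general problems, we show that undamped parallel GBP can be linearly stable at zero coupling only on a minimal graph. It is NP-hard to distinguish the case where some minimal graph is stable from the case where all are unstable for every damping factor. The latter can happen even when damped GBP is stable on the full Hasse diagram. Finally, we show that every choice of graph can be repaired by a serial schedule without damping. Such schedules are exact in the loop-free case and, in general, converge at weak coupling uniformly in the size of the problem.

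## 1 Introduction

The Kikuchi method approximates the marginals of a product distribution by the stationary points of a free energy defined on a poset of regions. These points are usually sought with the GBP algorithm of (Yedidia et al., 2005), which passes messages along the Hasse diagram of the poset. It was observed in (Pakzad and Anantharam, 2003), henceforth [PA], that the edges of this diagram fall into equivalence classes, and that one edge from each class suffices. The resulting graphs are called minimal. The structural results of [PA] hold for all of them, and the representatives are left arbitrary. The following example shows that the algorithm can tell them apart.

**Example 1.** Consider a second-order Markov chain on six variables $x_i=\pm1$, with regions
$$123,\ 234,\ 345,\ 456,\quad 23,\ 34,\ 45,\quad 3,\ 4 .$$
Region $3$ may keep either $23$ or $34$ as its parent, and region $4$ either $34$ or $45$. All four minimal graphs are trees. On three of them GBP terminates with the exact marginals, by Theorem 2 below.

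Take the fourth, which keeps $(23\to3)$ and $(45\to4)$, and let the only nonconstant kernel be $1+\rho x_3x_4$, with $\frac12<\rho<1$. The messages leaving $123$ and $456$ become constant, and the remaining updates are
$$m_{234\to34}\leftarrow \frac1{m_{23\to3}},\qquad m_{234\to23}\leftarrow\sum_{x_4}(1+\rho x_3x_4)\,m_{345\to34}\,m_{45\to4},\qquad m_{23\to3}\leftarrow\sum_{x_2}m_{234\to23},$$
together with their mirror images. Write $m_{23\to3}\propto e^{y_tx_3}$ at time $t$. From a mirror-symmetric start, parallel updating gives
$$\tanh y_t=\rho\tanh(y_{t-2}-y_{t-3}).$$
The correct fixed point $y=0$ is unstable, since $z^3=\rho(z-1)$ has a root below $-1$. There is also an orbit on which the estimated mean of $x_3$ alternates forever between $\pm\sqrt{2\rho-1}$. Thus the finite convergence mentioned in footnote 7 of [PA] does not hold on every minimal graph. □

In this paper we study when a good minimal graph exists, how hard it is to find, and what can be done with a bad one.

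The convergence difficulties of GBP are well known. They have been linked to redundant messages, and addressed by changing the messages or their update equations, in (Domínguez et al., 2011, 2017; Wang and Zhou, 2013). Closest to our work is (Furtlehner and Decelle, 2016). For cycle-based regions, they found that a minimal graph gives an essentially unstable algorithm in the presence of a 'dual loop'. Our Theorem 4 is a general statement of this kind, while the instabilities of Example 1 and Section 4.2 need no loops around any variable. Peltre (2021) wrote GBP as a diffusion, using the zeta transform and a boundary operator, and observed numerically that the undamped iteration diverges on a small example. We use his coordinates in Section 4.1. Convergence results for the Bethe case are in (Mooij and Kappen, 2007; Watanabe and Fukumizu, 2011), and for special ferromagnetic models in (Chen and Vasal, 2021). We know of no earlier work comparing the minimal graphs of one problem with each other.

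The paper is organized as follows. Section 2 fixes notation. Section 3 treats loop-free problems with arbitrary positive kernels. Section 4 treats the stability of the parallel algorithm, proves the hardness result, and compares minimal graphs with the Hasse diagram. Section 5 constructs convergent serial schedules on arbitrary graphs.

## 2 Problem Setup

Let $x_i$, $i\in[N]$, take values in finite alphabets of size at least two. Let $R$ be a collection of nonempty subsets of $[N]$, called *regions*, which is closed under nonempty intersection. Given positive kernels $\alpha_r(\mathbf x_r)$, put $B\propto\prod_r\alpha_r$ and $\beta_r:=\prod_{s\subseteq r}\alpha_s$. We seek the marginals $B_r$. We call $R$ *$D$-bounded* if each region has at most $D$ variables and each variable lies in at most $D$ regions.

For nonempty $s\subseteq[N]$ let $\mathcal F(s):=\{u\in R: s\subseteq u\}$, and for $r\in R$ let $\mathcal A(r):=\mathcal F(r)\setminus\{r\}$. Every nonempty $\mathcal F(s)$ equals $\mathcal F(r)$ for some region $r$. The overcounting factors $c_u$ are therefore characterized by
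$$\sum_{u\in\mathcal F(s)}c_u=1\qquad\text{whenever }\mathcal F(s)\ne\emptyset. \tag{1}$$
The Hasse diagram has an edge $(p\to r)$, with *tail* $p$ and *head* $r$, whenever $p$ covers $r$, and $p$ is then a *parent* of $r$. The *depth* $d(r)$ is the length of a longest directed path ending at $r$.

**Definition** [PA]. Edges $(p\to r)$ and $(p'\to r)$ are *equivalent for removal* (EER) if there are parents $p=p_0,\dots,p_k=p'$ of $r$ with $\mathcal F(p_{i-1})\cap\mathcal F(p_i)\ne\emptyset$ for all $i$. A *minimal graph* keeps exactly one edge of each EER class. □

By a *graphical representation* we will always mean a subgraph $G$ of the Hasse diagram that keeps at least one edge of each class. Write $G[r]$ for the subgraph induced on $\mathcal F(r)$. Every $G[r]$ is connected, by Lemma 5 of [PA].

The EER classes at $r$ correspond to the connected components of $\mathcal A(r)$. Omitting a class disconnects $G[r]$, and in a graphical representation two edges of one class lie on a loop of $G[r]$. Hence:

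**(T)** *A subgraph $G$ of the Hasse diagram for which every $G[r]$ is a tree is a minimal graph.*

The number of edges of $G[r]$ is the same for all minimal $G$. We call $R$ *locally loop-free* if these graphs $G[r]$ are trees, and *loop-free* if the minimal graphs are forests. The latter holds iff the maximal regions admit a junction tree ([PA], Propositions 8 and 9).

GBP on $G$ keeps a positive message $m_e(\mathbf x_r)$, defined up to scale, on each edge $e=(p\to r)$. Let $I_e:=\mathcal F(r)\setminus\mathcal F(p)$. The beliefs and the update of $e$ are
$$b_u\propto\beta_u\prod_{e:\,u\in I_e}m_e,\qquad\qquad m_e\leftarrow m_e\Big(\frac{\sum_{\mathbf x_{p\setminus r}}b_p}{b_r}\Big)^{w}. \tag{2}$$
For $w=1$ these are equations (30) and (31) of [PA]. A value $0<w<1$ is a *damping factor*. The arithmetic damping of [PA] has the same derivative at a fixed point.

An update multiplies the beliefs in $I_e$ by a factor determined by the beliefs. By (1) it preserves $\prod_ub_u^{c_u}\propto B$. If $R$ is loop-free, consistent beliefs are the marginals of this product ([PA], Lemma 10 and the proof of Theorem 11), so every fixed point is exact.

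For $e=(p\to r)$ and $f=(p'\to d)\neq e$, define
$$K_{ef}:=1(p\in I_f)-1(r\in I_f),\qquad K_{ee}:=0 .$$
We say that $e$ *reads* $f$ if $K_{ef}\ne0$. After cancellation, the undamped update of $e$ involves only the messages that $e$ reads. There are two ways to read:

**(R+)** $d\subseteq p$, $\ d\not\subseteq r$ and $p'\not\subseteq p$;

**(R−)** $d\subsetneq r$, $\ p'\subseteq p$ and $p'\not\subseteq r$.

Finally, let $\lambda_u:=\log b_u$ and $\theta_u:=\log\beta_u$, modulo additive constants. For each variable fix a basis of the functions with mean zero under the uniform distribution. A *mode* $\phi$ is a product of such basis functions, one for each variable of a nonempty set $s$ with $\mathcal F(s)\neq\emptyset$. Its *root* is the region $o$ with $\mathcal F(o)=\mathcal F(s)$. The coefficients of $\phi$ in the functions $\lambda_u$ form a vector $\lambda^\phi\in\mathbb R^{\mathcal F(o)}$. Put
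$$\mathcal V:=\Big\{\lambda:\ \sum_uc_u\lambda^\phi_u=0\text{ for every mode }\phi\Big\}.$$

**Lemma 1.** *On any graphical representation, the log-beliefs obtainable from messages are exactly the elements of $\theta+\mathcal V$.*

*Proof.* In a mode with root $o$, the messages contribute the span of the vectors $1_{I_e}=1_{\mathcal F(r)}-1_{\mathcal F(p)}$, for $e=(p\to r)$ in $G[o]$. The vectors $1_{\mathcal F(u)}$ form a basis of $\mathbb R^{\mathcal F(o)}$, and each has $c$-weighted sum $1$. Since $G[o]$ is connected, their differences along edges span the hyperplane of weighted sum $0$. □

## 3 Loop-Free Collections of Regions

In this section $R$ is loop-free, $w=1$, and the kernels and initial messages are arbitrary positive functions.

### 3.1 Depth-First Minimal Graphs

Order the maximal regions $a_1,\dots,a_M$ so that each $s_j:=a_j\cap\bigcup_{i<j}a_i$ is empty or equals $a_j\cap a_i$ for some $i<j$. Such a *running intersection order* is obtained by traversing a junction tree from any root. Let $R_j$ consist of the regions contained in $a_j$ but not in $s_j$. These blocks partition $R$.

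**Definition.** For each $j$ with $s_j\neq\emptyset$, choose a directed path from $a_j$ to $s_j$ in the Hasse diagram, called the $j$th *spine*. For $j=1,\dots,M$, search $R_j$ depth-first from $a_j$, beginning along the part of the spine that lies in $R_j$ if there is a spine. The edges of the search trees and of the spines form a *depth-first graph*. □

**Theorem 2.** *A depth-first graph is minimal, and its reading relation is acyclic. On it, GBP reaches the exact marginals within $|R|$ parallel iterations, and in finite time under every schedule that updates each edge infinitely often.*

*Proof.* Let $u\in\mathcal F(r)\cap R_j$. The search tree joins $u$ to $a_j$ within $\mathcal F(r)$. If $r\notin R_j$, then $r\subseteq s_j$, and the spine leads within $\mathcal F(r)$ to an earlier block. Repeating this, we reach the maximal region of the block of $r$. So every $G[r]$ is connected. Moreover $G$ is a forest, since each search tree is attached to the earlier ones by at most one edge. By (T), $G$ is minimal.

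We use a standard property of depth-first search in an acyclic graph:

(∗) *If $d\subsetneq u$ lie in $R_j$ and $d$ is discovered after $u$, then $d$ descends from $u$ in the search tree. In particular, the tree edge into $d$ has its tail contained in $u$.*

Let $e=(p\to r)$ read $f=(p'\to d)$, and suppose first that $e$ lies on spine $j$. Only supersets of a spine vertex are discovered in $R_j$ before it.

In case (R−) we have $p'\in R_j$, because $s_j\subseteq r$. If $f$ were on spine $j$, then $p'=p$ and $f=e$. So $f$ is a tree edge of $R_j$, and $d,r\in R_j$. Now (∗) gives $p'\subseteq r$, a contradiction.

In case (R+) we have $d\in R_j$. Either $f$ is the last edge of a spine $k>j$, or $f$ is the tree edge into $d$. In the latter case (∗) forces $d=p$, so $f$ precedes $e$ on spine $j$.

Suppose next that neither $e$ nor $f$ is on a spine, and that $e$ lies in $R_j$. Since $d\subseteq a_j$, the region $d$ lies in $R_j$ or in an earlier block. If it lies in $R_j$, apply (∗) with $u=p$ in case (R+) (unless $d=p$), and with $u=r$ in case (R−). In all cases $d$ is discovered before $r$.

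List the spines in the order $M,M-1,\dots$, each from top to bottom, and then the other edges in order of discovery of their heads. Each edge reads only earlier edges, so the messages become fixed in this order. There are fewer than $|R|$ of them, and the fixed point is exact. □

### 3.2 Serial Schedules on an Arbitrary Graph

**Theorem 3.** *Every graphical representation of a loop-free $R$ has a sequence of at most $|R|^2$ single-edge updates, independent of the kernels and initial messages, after which the beliefs are exact.*

*Proof.* We update only the edges of a minimal subgraph $T$, which is a forest. The junction tree factorization $B=\prod_uB_u^{c_u}$ gives $(\log B_u)_u\in\theta+\mathcal V$. By Lemma 1 we can therefore write
$$b_u\propto B_u\prod_{f\in T:\,u\in I_f}n_f,$$
where an update of $f$ changes only $n_f$.

Say that $f$ is *behind* $e=(p\to r)$ if it lies in the component of $p$ in $T-e$, and that $f$ *feeds* $e$ if it also points toward $p$. Define
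$$\tilde n_e:=n_e\prod_{f\text{ behind }e,\ r\in I_f}n_f .$$
Since each $T[y]$ is connected, we have:

(S) *If $u\subseteq v$, and $u$ lies on the paths in $T$ from both ends of $f$ to $v$, then $u\in I_f\iff v\in I_f$.*

By (S), the edges $f\neq e$ that are not behind $e$ cancel from its update. Let $C$ be the set of regions reachable from $p$ by directed paths in $T-e$. An edge $f$ inside $C$ has $p\notin I_f$. Every other edge behind $e$ equals, or is behind, a unique edge $g$ pointing into $C$, and $g$ feeds $e$. Applying (S) to the head of $g$ and to $p$, we see that the update of $e$ is
$$\tilde n_e\leftarrow \mathbb E_B\Big[\prod_g\tilde n_g\ \Big|\ \mathbf x_r\Big].$$
Call $e$ *settled* if $\tilde n_e$ is constant. Then:

(i) updating $e$ settles it, provided its feeders are settled;

(ii) updating $f\ne e$ changes $\tilde n_e$ only if $f$ is behind $e$ and the head of $f$ is a proper subset of the head of $e$.

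List the edges $e_1,e_2,\dots$ by nondecreasing size of head. In stage $i$, update the feeders of $e_i$ that are not among $e_1,\dots,e_{i-1}$, farthest first, and then $e_i$. By (ii), the edges $e_1,\dots,e_{i-1}$ remain settled. A feeder of a feeder of $e_i$ is a farther feeder of $e_i$, and no edge is behind one updated earlier in the same stage. So each update settles its edge for the rest of the stage.

At the end every $\tilde n_e$ is constant. By induction on the size of the head, so is every $n_e$. □

## 4 Stability of the Parallel Algorithm

We now allow loops, and consider the easiest case, that of constant kernels. Then $\lambda=0$ is a fixed point and gives the exact marginals.

### 4.1 Connection with Spanning Trees

The update of $e=(p\to r)$ adds $w\,g_e(\lambda)$ to $\lambda_u$ for $u\in I_e$, where
$$g_e(\lambda):=\log\sum_{\mathbf x_{p\setminus r}}e^{\lambda_p}-\lambda_r .$$
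The linearization of $g_e$ at $0$ is $\mathbb E[\lambda_p\mid\mathbf x_r]-\lambda_r$, under the uniform distribution. The modes therefore decouple. On $y=\lambda^\phi$, where $\phi$ has root $o$, an edge of $G[o]$ acts by
$$y\ \mapsto\ y+w\,(y_p-y_r)\,1_{I_e}, \tag{3}$$
and all other edges act trivially.

On the hyperplane $\sum c_uy_u=0$ write $y=\sum_{u\in\mathcal A(o)}h_u\,(1_{\mathcal F(u)}-1_{\mathcal F(o)})$. Then $y_u-y_o=(\zeta h)_u$, where $\zeta_{ud}:=1(d\subseteq u)$ for $u,d\in\mathcal A(o)$. Let $\partial$ be the incidence matrix of $G[o]$, with $+1$ at heads and $-1$ at tails, and with the row of $o$ deleted. One parallel iteration acts on $h$ by
$$(1-w)I+wJ_o,\qquad\text{where }J_o:=I-\partial\partial^{\mathsf T}\zeta .$$
The matrix $I-\partial^{\mathsf T}\zeta\partial$ is the restriction of $K$ to the edges of $G[o]$. If $G[o]$ is a tree, then $\partial$ is invertible and this restriction is similar to $J_o$.

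**Definition.** $G$ is *$w$-stable* if every $(1-w)I+wJ_o$ has spectral radius less than $1$, and *stable* if it is $1$-stable. It is *totally unstable* if some $J_o$ has an eigenvalue with real part greater than $1$. □

A stable graph is $w$-stable for all $w\in(0,1]$, and Theorem 11 will show that parallel GBP on it converges at weak coupling. On a totally unstable graph the spectral radius exceeds $1$ for every $w$. By continuity, this persists at the nearby fixed point when the kernels are slightly perturbed.

**Theorem 4.** *Let $G$ be a graphical representation of $R$.*

*A) $\det(I-J_o)$ is the number of spanning trees of $G[o]$.*

*B) $G$ is stable iff every $J_o$ is nilpotent. In that case $G$ is minimal and $R$ is locally loop-free.*

*C) Conversely, if $R$ is locally loop-free and all its regions have depth at most $2$, then every minimal graph is stable.*

*Proof.* Part A): The matrix $\zeta$ is unitriangular, and $\partial\partial^{\mathsf T}$ is a reduced Laplacian. Apply Kirchhoff's matrix-tree theorem.

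Part B): $J_o$ is an integer matrix, so the product of its nonzero eigenvalues is a nonzero integer. If there are any, one of them has modulus at least $1$. This proves the equivalence. If $J_o$ is nilpotent, then $G[o]$ is a tree by A). Now apply (T).

Part C): Regions of $\mathcal A(o)$ have only maximal parents, so in $G[o]$ only the edges into $o$ involve a choice. List the maximal regions of $\mathcal F(o)$ one component of $\mathcal A(o)$ at a time. Start each component with a maximal region containing its chosen parent $p$ of $o$. Continue so that each region shares a child in $\mathcal A(o)$ with an earlier one. Since $G[o]$ is a tree, this is a running intersection order.

Begin the search from the first region of each component along the path through $p$ to $o$. The resulting depth-first graph of $\mathcal F(o)$ is minimal and contains the chosen edges, so it equals $G[o]$. By Theorem 2, $J_o$ is nilpotent. □

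For instance, square plaquettes on a grid with an interior site are not locally loop-free, so no graphical representation of them is stable.

### 4.2 Complexity of Choosing a Minimal Graph

Part C) fails at depth $3$, and there the choice becomes hard.

Let $\Gamma$ be a graph of girth at least $7$, whose vertices and edges we call *sites* and *bonds*. Select some subtrees with three bonds, called *tests*; each is a path or a star. Let $\mathcal T$ consist of the tests and all their subtrees, and call its two-bond members *hinges*. By the girth condition, two members that meet do so in a member.

Introduce one binary variable for each member of $\mathcal T$, and associate with $t\in\mathcal T$ the region consisting of the members that contain $t$. These regions are closed under nonempty intersection, and their poset is $\mathcal T$ under reverse inclusion. We identify the two, so that $\mathcal F(t)$ is the set of subtrees of $t$.

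In a minimal graph each bond keeps both its sites as parents, each hinge *picks* one of its bonds, and each test picks one of its hinges. Counting edges shows that each $G[t]$ is a tree. Say that a path test is *violated* if neither of its hinges picks its middle bond. Say that a star test is violated if its three hinges pick three different bonds.

**Lemma 5.** *If a test $t$ is not violated, it has a pick for which the reading relation on $G[t]$ is acyclic. If $t$ is violated, then for each of its picks $J_t$ has an eigenvalue of modulus at least $2^{1/6}$.*

*Proof.* Denote the bonds by $\gamma_1,\gamma_2,\gamma_3$ and the hinges by $\sigma_i=\gamma_i\gamma_{i+1}$, with indices modulo $3$ for a star. A path has sites $v_0,\dots,v_3$, and a star has centre $v$.

Suppose $t$ is not violated. By Theorem 2 it suffices to produce the picks of the hinges by a depth-first graph of $\mathcal F(t)$. Up to symmetry there are three cases:

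- For a path with picks $\gamma_1,\gamma_2$, use the order $v_0,v_1,v_2,v_3$.
- For a path with picks $\gamma_2,\gamma_2$, start at $v_1$ and visit $\gamma_2$ first.
- For a star in which two hinges pick $\gamma_1$ and one picks $\gamma_2$, start at $v$ and visit $\gamma_1,\gamma_2,\gamma_3$ in turn.

Suppose $t$ is violated. By symmetry it picks $\sigma_1$, and we put $\kappa=(\sigma_1\to t)$. Edges leaving the leaves of $t$ read nothing in $G[t]$, so we omit them.

For a path, let $a_1,\dots,a_4$ be $(v_1\to\gamma_1)$, $(v_1\to\gamma_2)$, $(v_2\to\gamma_2)$, $(v_2\to\gamma_3)$. Let $n_1=(\gamma_1\to\sigma_1)$ and $n_2=(\gamma_3\to\sigma_2)$. By its definition, $K$ acts as
$$(a_1,a_2,a_3,a_4,n_1,n_2,\kappa)\mapsto(a_3+n_2,\ -n_1,\ -n_2,\ a_2+n_1-\kappa,\ a_1,\ a_4,\ n_1).$$
For $z\neq0$ the eigenvalue equations reduce to $z^3n_1=(z-1)n_2$ and $z^3n_2=(z-2)n_1$. They have a nonzero solution iff
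$$z^6-(z-1)(z-2)=0 .$$

For a star, we may assume that $\sigma_i$ picks $\gamma_i$. With $a_i=(v\to\gamma_i)$ and $n_i=(\gamma_i\to\sigma_i)$, the action is
$$(a_1,a_2,a_3,n_1,n_2,n_3,\kappa)\mapsto(-n_3,\ -n_1,\ -n_2-\kappa,\ a_1+n_3,\ a_2+n_1-\kappa,\ a_3+n_2,\ n_1).$$
The equations reduce to $z^2n_1=(z-1)n_3$, $\ z^2n_2=(z-2)n_1$ and $z^2n_3=(z-1)n_2-n_1/z$. They have a nonzero solution iff
$$z^6-(z-1)(z^2-4z+2)=0 .$$
In both cases the product of the six roots has modulus $2$. □

The next construction will make these instabilities immune to damping. Given $R$ and $L\ge2$, replace each Hasse edge $e=(p\to r)$ by a chain $p=q_0\to q_1\to\dots\to q_L=r$, with links $e_1,\dots,e_L$.

In the resulting poset, two elements with a common lower bound have a greatest one. Indeed, if they are incomparable, replacing each new element among them by the bottom of its chain does not change their common lower bounds. Moreover, a new element lies below an old one iff the top of its chain does. Representing each element by the set of elements at or below it, we therefore obtain a collection $R^{(L)}$ closed under nonempty intersection.

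The EER classes of the old regions correspond to those of $R$, and each new region has one parent. So the minimal graphs $G$ of $R$ correspond bijectively to the minimal graphs $G^{(L)}$ of $R^{(L)}$, where $G^{(L)}$ omits $e_L$ whenever $G$ omits $e$.

**Lemma 6.** *Let $R$ be locally loop-free and $G$ minimal. If the reading relation is acyclic on every $G[o]$, then $G^{(L)}$ is stable. If $z^L\neq0$ is an eigenvalue of $J_o$ for $G$, then $z$ is an eigenvalue of $J_o$ for $G^{(L)}$.*

*Proof.* Each $G^{(L)}[o]$ is a tree, so we may work with $K$. It suffices to consider old regions $o$, since each new region contains an old one.

For $j<L$ we have $I_{f_j}=\{q_j\}$. So $f_j$ is read only by $f_{j+1}$, if that link is present, with coefficient $1$. The set $I_{f_L}$ consists of $I_f$ and the new elements on those edges $e\ne f$ whose heads lie in $I_f$. So $f_L$ is read only by first links $e_1$, with coefficient $K_{ef}$.

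It follows that acyclicity is preserved, and that the links of omitted edges contribute only zero eigenvalues. On the other links the action is $\xi_{e_1}\leftarrow\sum_fK_{ef}\xi_{f_L}$ and $\xi_{e_{j+1}}\leftarrow\xi_{e_j}$. If $K\mu=z^L\mu$, then $\xi_{e_j}=z^{L-j}\mu_e$ is an eigenvector with eigenvalue $z$. □

Take $L=50$. A number of modulus at least $2^{1/6}$ has a $50$th root with real part at least
$$2^{1/300}\cos(\pi/50)>1.0023\times0.998>1 .$$
So one violated test makes $G^{(50)}$ totally unstable. In particular, when $\Gamma$ is a single test, we obtain *a minimal graph that is a tree and is totally unstable*.

**Theorem 7.** *There is an absolute constant $D$ such that the following hold for $D$-bounded, locally loop-free collections of regions.*

*A) Deciding whether a stable graphical representation exists is NP-complete, even when all regions have depth at most $3$.*

*B) It is NP-hard to distinguish collections that have a stable minimal graph from collections all of whose minimal graphs are totally unstable.*

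*Proof.* Membership in NP follows from Theorem 4, since nilpotency can be checked in polynomial time. We reduce from the NP-complete problem of colouring the vertices of a 3-uniform hypergraph red and blue with no monochromatic triple (Lovász, 1973).

For each triple take a separate star test, and assign its three vertices to the hinges $\sigma_1,\sigma_2,\sigma_3$. Call $\sigma_i$ red if it picks $\gamma_i$, and blue otherwise. The star is violated exactly when its hinges all have one colour.

Now let $\sigma\ni\gamma$ and $\sigma'\ni\gamma'$ be hinges of different stars. A *wire* is a new path of seven bonds from the leaf of $\gamma$ to the leaf of $\gamma'$. With $\sigma$ on the left and $\sigma'$ on the right it forms a path of eleven bonds, and we declare all three-bond subpaths of this path to be tests. Its inner hinges belong to no other wire or star.

A test of the wire is violated iff a hinge picking its left bond is followed by a hinge picking its right bond. The inner hinges can avoid this iff
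$$\sigma\text{ picks }\gamma\quad\text{or}\quad\sigma'\text{ picks }\gamma' .$$
Two wires therefore express that $\sigma$ and $\sigma'$ have the same colour. We impose this on consecutive occurrences of each hypergraph vertex.

The resulting $\Gamma$ has girth at least $7$ and degrees at most $5$. So the associated $R$ and $R^{(50)}$ have linear size, and are $D$-bounded for an absolute $D$. The hinges can avoid all violations iff the hypergraph is colourable.

If it is colourable, choose the picks of the tests by Lemma 5. These choices are independent, because no test contains another. Every $G[o]$ lies inside $G[t]$ for some test $t$, so $G$ is stable. By Lemma 6, so is $G^{(50)}$.

If it is not colourable, every minimal graph violates a test. Then no minimal graph of $R$ is stable, nor is any other graphical representation, by Theorem 4. Moreover every minimal graph of $R^{(50)}$ is totally unstable. □

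### 4.3 Comparison with the Hasse Diagram

The experiments of [PA] suggested that minimal graphs converge better than the Hasse diagram. Theorem 4 supports this in the absence of damping. With damping the comparison can be reversed.

**Proposition 8.** *Let $H$ be the $2\times10$ grid. Take the regions $\{0,j,k\}$ for edges $jk$ of $H$, the regions $\{0,j\}$ for vertices $j$, and $o=\{0\}$. Then the Hasse diagram is $w$-stable for all small $w$, and every minimal graph is totally unstable.*

*Proof.* For $r=\{0,j\}$ we have $J_r=0$, so only $J_o$ matters. Let $A$, $\Delta$ and $U$ be the adjacency, degree and unsigned incidence matrices of $H$, so that $UU^{\mathsf T}=\Delta+A$. Let $X$ be the diagonal 0–1 matrix marking the edges $(\{0,j\}\to o)$ that are kept. Split $h=(h_1,h_2)$ according to the vertices and edges of $H$. Then
$$J_o(h_1,h_2)=\big((I+A-X)h_1+Uh_2,\ \ -U^{\mathsf T}h_1-h_2\big).$$
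Eliminating $h_2$, we find that $z\ne-1$ is an eigenvalue iff
$$Q(z):=(z^2-1)I-zA+\Delta+(z+1)X$$
is singular. (For $X=0$ this is the matrix of the Ihara–Bass formula; see Watanabe and Fukumizu, 2011.)

For the Hasse diagram $X=I$. Let $Q(z)\xi=0$ with $\xi^*\xi=1$, and put $a=\xi^*A\xi$ and $\delta=\xi^*\Delta\xi$. Then $s=1-z$ satisfies
$$s^2-(3-a)s+(2+\delta-a)=0 .$$
Here $\delta\ge a$, since $\Delta-A$ is positive semidefinite. Also $a<3$, since $H$ is connected, has maximum degree $3$, and is not regular. Hence $\operatorname{Re}s>0$. All eigenvalues thus have real part below $1$, which gives $w$-stability for small $w$.

For a minimal graph $X$ has a single nonzero entry. Since $H$ has $20$ vertices and $28$ edges,
$$\mathbf 1^{\mathsf T}Q(3/2)\,\mathbf 1=25-84+56+\tfrac52<0 .$$
But $Q(z)$ is positive definite for large real $z$, so it is singular at some real $z>3/2$. □

## 5 Serial Schedules for Arbitrary Collections

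We now show that all the instabilities of Section 4 disappear under a suitable serial schedule, which may visit an edge several times in one sweep. Here $w=1$, $G$ is any graphical representation, and $P\geq1$ bounds the number of parents of a region in the Hasse diagram.

**Lemma 9.** *For each region $o$ there is a sequence $W_o$ of at most $(2P^2)^{d(o)}$ edges of $G[o]$ whose updates (3) take every $y\in\mathbb R^{\mathcal F(o)}$ to the constant vector with value $\sum_uc_uy_u$.*

*Proof.* The updates preserve $\sum_uc_uy_u$, so it suffices to make $y$ constant. We use induction on depth, with $W_o$ empty for maximal $o$.

Fix a parent $p$ of $o$, and an edge $(p_0\to o)$ of $G$ in the EER class of $(p\to o)$. Let $p_0,\dots,p_k=p$ be a shortest sequence witnessing this equivalence, and put $F_i:=\mathcal F(p_i)$. Distinct $F_i$ and $F_j$ meet iff $|i-j|=1$, and $W_{p_i}$ changes only the coordinates in $F_i$. Apply, in order,
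$$W_{p_k},\ \dots,\ W_{p_0},\ \ (p_0\to o),\ \ W_{p_1},\ \dots,\ W_{p_k}.$$
After $W_{p_0}$, the vector $y$ is constant on $F_0$ and on each $F_i\setminus F_{i-1}$. The update of $(p_0\to o)$ sets $y-y_o$ to zero on $F_0$ and leaves it unchanged elsewhere.

Suppose inductively that $y=y_o$ on $F_{i-1}$ when the second $W_{p_i}$ begins. By (1), the set $F_i\cap F_{i-1}=\mathcal F(p_i\cup p_{i-1})$ has total $c$-weight $1$. Hence $F_i\setminus F_{i-1}$, on which $y$ is still constant, has total weight $0$. So $W_{p_i}$ sets $y=y_o$ on all of $F_i$.

The whole sequence thus sets $y-y_o$ to zero on $\bigcup_iF_i$ and does not change it elsewhere. Doing this for every parent $p$ makes $y$ constant. It uses at most $P(2P-1)$ sequences $W_{p_i}$ and $P$ further updates, which gives the bound. □

To pass to the nonlinear algorithm, let $\operatorname{osc}:=\max-\min$ and $\|\lambda\|:=\max_u\operatorname{osc}\lambda_u$. The *coupling strength* is $\epsilon:=\max_r\operatorname{osc}\log\alpha_r$. A *round* is a simultaneous update of some set of edges.

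**Lemma 10.** *Let $R$ be $D$-bounded, and let $\Phi$ be a composition of $n$ rounds whose derivative at $0$ vanishes on $\mathcal V$. There is $C=C(D,n)$ such that, if $\epsilon<1/C$, then GBP has a fixed point $\lambda^*$ with*
$$\|\Phi^k(\theta)-\lambda^*\|\le(C\epsilon)^{k+1}\qquad\text{for all }k\ge0 .$$

*Proof.* All constants below depend only on $D$ and $n$. We have $\|\theta\|\le2^D\epsilon$ and $|c_u|\le2^D$.

We first construct $\lambda^*$. Let $\mathbb E_i$ denote uniform averaging over $x_i$. For a nonempty set $s$ contained in a region, the projection
$$\Pi_s:=\prod_{i\in s}(1-\mathbb E_i)\prod_{i\notin s}\mathbb E_i$$
has norm at most $2^D$ in the supremum norm. We look for beliefs $b_u\propto1+\eta^u$, where $\eta^u:=\sum_{\emptyset\ne s\subseteq u}\eta_s$ and $\eta_s$ lies in the range of $\Pi_s$. Such beliefs are consistent. By (1), their logarithms lie in $\theta+\mathcal V$ iff
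$$\eta_s=\sum_{u\in\mathcal F(s)}c_u\,\Pi_s\big(\theta_u+\eta^u-\log(1+\eta^u)\big)\qquad\text{for all }s .$$
The function $t-\log(1+t)$ vanishes to second order at $0$. So for small $\epsilon$ the right side is a contraction of a ball $\max_s\|\eta_s\|_\infty\le C_1\epsilon$ into itself. Its fixed point gives consistent log-beliefs $\lambda^*\in\theta+\mathcal V$ with $\|\lambda^*\|=O(\epsilon)$. By Lemma 1 they come from messages, and these form a fixed point of GBP.

The first derivative of $g_e$ is a conditional expectation minus a coordinate map, and its second derivative is a conditional covariance. Both are bounded by absolute constants in our norm. Each region lies in at most $D2^D$ sets $I_e$, so the second derivative of $\Phi$ is bounded by a constant $C_2$.

The map $\Phi$ preserves $\theta+\mathcal V$ and fixes $\lambda^*$. Since its derivative at $0$ vanishes on $\mathcal V$, integration along a segment gives
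$$\|\Phi(\lambda)-\lambda^*\|\le C_2\max(\|\lambda\|,\|\lambda^*\|)\,\|\lambda-\lambda^*\|\qquad(\lambda\in\theta+\mathcal V).$$
The claim follows by induction, starting from $\|\theta-\lambda^*\|=O(\epsilon)$. □

**Theorem 11.** *For every $D$ there is a constant $C$, independent of the alphabets and of the number of variables, with the following property. Every graphical representation $G$ of a $D$-bounded collection has a serial sweep of at most $C|R|$ undamped updates, independent of the kernels, such that for $\epsilon<1/C$, $k$ sweeps from constant messages bring the log-beliefs within $(C\epsilon)^{k+1}$ of a fixed point of GBP. If $G$ is stable, the same holds with $D$ parallel iterations in place of a sweep.*

*Proof.* Each $\mathcal F(o)$ meets at most $D2^D$ sets $\mathcal F(o')$. So we can colour the regions with boundedly many colours, in such a way that regions of one colour have disjoint sets $\mathcal F(o)$. The sweep runs all the sequences $W_o$, one colour after another.

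The sequence $W_o$ uses and changes only beliefs in $\mathcal F(o)$. Sequences of one colour can therefore be run side by side, and the sweep is a composition of a number of rounds bounded in terms of $D$.

Consider its derivative at $0$ on $\mathcal V$, in a mode with root $o$. Every update preserves $\sum c_uy_u=0$. So $W_o$ sends $y$ to $0$, by Lemma 9, and later updates leave it there. Lemma 10 now applies.

If $G$ is stable, each $J_o$ is nilpotent of size less than $D$. Lemma 10 then applies to $D$ parallel iterations. □

*Remark.* The constant in Theorem 11 grows very quickly with $D$, and we have not tried to optimize it. For collections with loops, our convergence results concern weak coupling only.

## References

Chen, Y. and Vasal, D. (2021). Convergence of generalized belief propagation algorithm on graphs with motifs. arXiv:2112.06087.

Domínguez, E., Lage-Castellanos, A., Mulet, R., Ricci-Tersenghi, F., and Rizzo, T. (2011). Characterizing and improving generalized belief propagation algorithms on the 2D Edwards–Anderson model. arXiv:1110.1259.

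Domínguez, E., Lage-Castellanos, A., Mulet, R., and Ricci-Tersenghi, F. (2017). Gauge-free cluster variational method by maximal messages and moment matching. arXiv:1611.05068.

Furtlehner, C. and Decelle, A. (2016). Cycle-based cluster variational method for direct and inverse inference. arXiv:1602.03102.

Lovász, L. (1973). Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12.

Mooij, J. and Kappen, H. (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inform. Theory*, 53(12):4422–4437.

Pakzad, P. and Anantharam, V. (2003). Estimation and marginalization using Kikuchi approximation methods. Memorandum UCB/ERL M04/21, University of California, Berkeley.

Peltre, O. (2021). Belief propagation as diffusion. arXiv:2107.12230.

Wang, C. and Zhou, H.-J. (2013). Simplifying generalized belief propagation on redundant region graphs. arXiv:1304.5112.

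Watanabe, Y. and Fukumizu, K. (2011). Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 51(7):2282–2312.
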